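\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ibox}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IS}{\mathcal{I}_S}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ac}{\hat{A}}
\newcommand{\Bc}{\hat{B}}
\newcommand{\Sc}{\hat{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\im}{im}
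\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\magn}{mag}

\title{Time-Optimal Model Predictive Control with Exact Arrival\\ for Noise-Free Linear Systems with Constant Multiplicative Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies minimum-time control of a constrained linear discrete-time system whose matrices are constant, unknown and contained in an interval matrix. The state is measured exactly and there is no additive disturbance. The time-optimal Model Predictive Control (MPC) scheme of Quartullo, Garulli and Leomanni stops in a set around the origin that is known only a posteriori. A scheme based on linear programming is proposed which, whenever its initial problem is feasible, satisfies the constraints and reaches the origin exactly within the initial horizon.

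Suppose that the nominal model is controllable, with $n$ states, $m$ inputs and controllability index $\nu$, that the constraints are uniformly bounded and contain a fixed neighborhood of the origin, and that the uncertainty is below an explicit horizon-independent level. Then every initial state that is feasible for the earlier scheme reaches the origin at most $\tau=n+\min_{s\ge\nu}(s+\lceil n/s\rceil)$ steps after that scheme's deadline. With another tuning, the arrival time is at most the larger of $n+m+\nu$ and the minimum time of the true plant from an enlarged initial state, the enlargement vanishing with the uncertainty. If, moreover, all small matched perturbations of the model are possible, no causal controller can guarantee arrival from a nonzero state in fewer than $\tau$ steps, and $\tau$ is the exact minimax time for small initial states.
\end{abstract}

\section{Introduction}

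Variable-horizon Model Predictive Control (MPC) treats the duration of a maneuver as a decision variable, and time-optimal MPC makes it the objective \cite{vandenbroeck,richards}. For an uncertain plant, the usual guarantee is that some neighborhood of the target is reached by a deadline. Under additive disturbances nothing more is possible in general, although adaptive terminal constraints can make the neighborhood smaller \cite{QBGG}.

Quartullo, Garulli and Leomanni \cite{QGL} carried this approach over to linear time-invariant systems with interval matrix uncertainty. They prove that the optimal horizon decreases at every step, and that the state enters a set $\mathcal T$ within the initial horizon \cite[Theorems 1 and 2]{QGL}. The set $\mathcal T$ depends on the closed-loop trajectory and need not be small. Moreover, the deadline is not compared with the minimum time of the true plant, or with that of other controllers. Since the plant is constant and the data are exact, one may ask whether the origin itself can be reached, and how soon.

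Several lines of work bear on this question. Robust MPC with affine disturbance feedback \cite{goulart} has been extended to model uncertainty by optimizing a bound on the model error together with the feedback \cite{chen}. Deadbeat responses to disturbances are used in \cite{schildbach,schildbachLPV}. Adaptive MPC reduces the parameter set online \cite{lorenzen,lu}. These schemes provide constraint satisfaction and stability, rather than exact arrival by a deadline. Without constraints, an unknown plant can be identified online in $n+m$ steps, and this number is optimal \cite{waarde,gramlich}. Nonlinear dynamic feedback can also stabilize any compact set of stabilizable plants \cite{shakouri}. Identification followed by deadbeat control reaches the origin in $n+m+\nu$ steps, where $\nu$ is the controllability index. However, this procedure ignores the constraints, and the optimality of the experiment says nothing about controllers that never identify the whole plant.

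The contribution of this paper has three parts. All of them concern constant plants with exact state measurements and no additive disturbance.
\begin{enumerate}
\item An MPC scheme is given that keeps the shrinking recursive feasibility of \cite{QGL} and replaces $\mathcal T$ by $\{0\}$, provided that its own initial problem is feasible (Theorems~\ref{thm:RF} and~\ref{thm:arrival}). Predicted inputs must be causal only until the plant has been learned. Later ones may anticipate the model error, which allows the tube to contract to a point.
\item The deadline is compared with the minimum time of the true plant and with the deadline of \cite{QGL} (Theorems~\ref{thm:oracle} and~\ref{thm:compare}). For a controllable model and bounded constraints, uncertainty costs no time on a maneuver of at least $n+m+\nu$ steps whose constraint margin exceeds a fixed multiple of the uncertainty. If the constraints also contain a neighborhood of the origin and the uncertainty is small, the feasibility hypothesis of \cite{QGL} yields exact arrival at most
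\begin{equation}\label{eq:tau}
\tau(n,\nu)=n+\min_{s\in\mathbb N,\ s\ge\nu}\big(s+\lceil n/s\rceil\big)
\end{equation}
steps after the deadline of \cite{QGL}.
\item When the uncertainty includes all small matched perturbations, no causal controller, even a randomized one, guarantees arrival from a nonzero state in fewer than $\tau(n,\nu)$ steps (Theorem~\ref{thm:lower}). The proposed scheme attains this bound for small uncertainty and small initial states. Without constraints, a randomized controller attains it on interval matrices of any size whose plants have index at most $\nu$. For independent inputs and time-varying constraints, the threshold $n+m+\nu$ above is also sharp (Theorem~\ref{thm:sharp}).
\end{enumerate}
For $\nu\le\lceil\sqrt n\rceil$ one has $\tau=n+\lceil2\sqrt n\rceil$, and an optimal controller explores only about $\sqrt n$ input directions. Full identification can therefore be strictly slower.

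The rank-increasing probing used below is due to \cite{waarde,gramlich}. The joint optimization of the feedback and the error bounds follows \cite{chen}. Certifying a solution through a box that is mapped into itself is classical in interval analysis \cite{moore}, and has been used in robust MPC \cite{lee}. The partly anticipative tube, the resulting time bounds and the matching lower bounds appear to be new.

Section~\ref{sec:notation} collects notation and two facts on controllable pairs. Section~\ref{sec:PF} states the problem and recalls the result of \cite{QGL}. The control scheme is developed in Section~\ref{sec:MPC}, and its optimality is studied in Section~\ref{sec:limits}. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes. Proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}
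The Minkowski sum is denoted by $\oplus$. Absolute values and inequalities are entrywise, and $\ibox{\Delta}=\{M:|M|\le\Delta\}$. The symbol $\|\cdot\|$ denotes the infinity norm or its induced norm, $\BB$ is the unit cube $[-1,1]^d$ of the appropriate dimension $d$, and $\one$ is the vector of ones. The pair $(x,u)$ is the stacked column vector, and $M^\dagger$ is the pseudoinverse of $M$. For an affine map $\Xi(\theta)=c+G\theta$ on $\BB$, set
$$\magn(\Xi)=|c|+|G|\one ,$$
which is the entrywise maximum of $|\Xi(\theta)|$ over $\BB$.

The \emph{index} of a controllable pair $(A,B)$, with $A\in\RR^{n\times n}$ and $B\in\RR^{n\times m}$, is the least $s$ such that $[B\ \ AB\ \cdots\ A^{s-1}B]$ has rank $n$. A vector $g$ is \emph{cyclic} for $F\in\RR^{n\times n}$ if $g,Fg,\dots,F^{n-1}g$ is a basis.

The expression $s+\lceil n/s\rceil=\lceil s+n/s\rceil$ is at least $\lceil2\sqrt n\rceil$, with equality at $s=\lceil\sqrt n\rceil$, and it is nondecreasing for $s\ge\sqrt n$. Hence
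$$
\tau(n,\nu)=\begin{cases} n+\lceil 2\sqrt n\rceil, & \nu\le\lceil\sqrt n\rceil,\\ n+\nu+\lceil n/\nu\rceil, & \text{otherwise}.\end{cases}
$$

\subsection{Properties of controllable pairs}
Given $H\in\RR^{m\times n}$ and $D\in\RR^{m\times r}$ of rank $r\ge1$, define the $(n+r)$-dimensional subspace
\begin{equation}\label{eq:V}
\VV=\{(x,Hx+Dy):\ x\in\RR^n,\ y\in\RR^r\}.
\end{equation}
Restricting $(x,u)$ to $\VV$ turns $(A,B)$ into the $r$-input pair $(A+BH,BD)$. The first fact belongs to the theory of feedback simulation \cite{heymann}. A direct proof is included for completeness.

\begin{proposition}\label{prop:reduce}
Let $(A,B)$ have index at most $s$, and let $r=\lceil n/s\rceil$. Then there are $H$ and $D\in\RR^{m\times r}$ of rank $r$ such that $(A+BH,BD)$ has index at most $s$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:reduce}.

\medskip
The second fact is that a disturbance sequence can be cancelled at the final time, using advance knowledge only in the last $s$ steps.

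\begin{proposition}\label{prop:comp}
Let $(A+BH,BD)$ have index at most $s$. There is a constant $\gamma$, depending only on $A,B,H,D,s$, with the following property. For every $N\ge s$, there are inputs $c_0,\dots,c_{N-1}$, linear in $(e_0,\delta_0,\dots,\delta_{N-1})$, such that the solution of $e_{j+1}=Ae_j+Bc_j+\delta_j$ satisfies $e_N=0$ and
$$
(e_j,c_j)\in\VV,\qquad \|(e_j,c_j)\|\le\gamma\max\{\|e_0\|,\|\delta_0\|,\dots,\|\delta_{N-1}\|\},\qquad j<N .
$$
Moreover, if $j<N-s$, then $c_j$ depends only on $e_0,\delta_0,\dots,\delta_{j-1}$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:comp}, where $\gamma$ is constructed explicitly.

\section{Problem Formulation}\label{sec:PF}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)=S\xi(k),\qquad \xi(k)=(x(k),u(k))\in\RR^{n+m},
\end{equation}
where the constant matrix $S=[A\ \ B]$ is only known to satisfy
$$
S\in\IS=\Sc\oplus\ibox{\Delta_S},\qquad \Sc=[\Ac\ \ \Bc],\quad \Delta_S=[\Delta_A\ \ \Delta_B].
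$$
Let $S_\Delta=S-\Sc$ and $\varepsilon=\|\Delta_S\|$. The constraints are
\begin{equation}\label{eq:constraint}
x(k)\in\XX(k),\qquad u(k)\in\UU(k),
\end{equation}
where $\XX(k)$ and $\UU(k)$ are convex polytopes. A trajectory ending at time $T$ is \emph{admissible} if it satisfies \eqref{eq:constraint} at its times $k<T$. It has \emph{margin} $\mu$ if $\xi(k)\oplus\mu\BB\subseteq\XX(k)\times\UU(k)$ at those times. The goal is an admissible trajectory with $x(T)=0$ and $T$ as small as possible. The least such $T$ for a \emph{known} plant $S$, starting from $x$ at time $0$, is denoted by $T^*_S(x)$.

The scheme of \cite{QGL} uses a gain $K$ such that $\Ac_K=\Ac+\Bc K$ is Schur. Let $M_K=[I\ \ K^\top]^\top$. By \cite[Lemma 1]{QGL}, its interval bounds on the uncertain impulse response have center zero and radius
$$
\Delta_I(j)=\sum_{h=0}^{j}|\Ac_K^{j-h}|F_h,\qquad F_0=\Delta_S,\quad F_{j+1}=\Delta_S|M_K|\Delta_I(j).
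$$
Its initial problem therefore seeks a trajectory $\zeta(j)=(z(j),v(j))$ of $\Sc$ with $z(0)=x(0)$, $z(N)=0$ and
\begin{equation}\label{eq:old}
z(j)\oplus\ibox{\beta(j)}\subseteq\XX(j),\quad v(j)\oplus K\ibox{\beta(j)}\subseteq\UU(j)\quad(j<N),\qquad
\beta(j)=\sum_{i=0}^{j-1}\Delta_I(j-1-i)|\zeta(i)| .
\end{equation}
Let $\bar N$ be the least feasible $N\ge1$. Theorem 2 of \cite{QGL} states that, by time $\bar N$, the state reaches a set $\mathcal T$, which is a sum of linear images of the sets $\ibox{\Delta_S}\xi(k)$ met along the last part of the trajectory.

The following assumption is used only where it is explicitly invoked.
\begin{assumption}\label{ass:basic}
The pair $(\Ac,\Bc)$ is controllable with index $\nu$, and there are $0<\rho\le R$ such that $\rho\BB\subseteq\XX(k)\times\UU(k)\subseteq R\BB$ for all $k$.
\end{assumption}

\section{Time-Optimal MPC with Exact Arrival}\label{sec:MPC}
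The design parameters are a time $k_0\ge0$ at which probing starts, a probing amplitude $\eta>0$, a terminal polytope $\ZZ_f$, and a subspace $\VV$ as in \eqref{eq:V}. The columns $d_1,\dots,d_r$ of $D$ are scaled so that $\|d_i\|\le1$. The main case is $\ZZ_f=\{0\}$. Set
$$
T_d=k_0+n+r,\qquad b=(|\Bc|+\Delta_B)\one,\qquad
\eta_t=\begin{cases}\eta,&k_0\le t<T_d,\\0,&\text{otherwise.}\end{cases}
$$
For $k\le T_d$, the variables of problem $\PP_k(x(k))$ are an integer $N\ge T_d-k$, vectors $w_j\in\RR^n$, and \emph{affine maps} $X_j$, $U_j$ of $\theta=(\theta_0,\dots,\theta_{N-1})\in[-1,1]^{nN}$. With $\Xi_j=(X_j,U_j)$, the problem is
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\quad & N\notag\\
\text{s.t.}\quad & X_0=x(k)\label{c:init}\\
& X_{j+1}=\Ac X_j+\Bc U_j+\diag(w_j)\theta_j\label{c:dyn}\\
& \Delta_S\magn(\Xi_j)+\eta_{k+j}\,b\le w_j\label{c:w}\\
& X_j\in\XX(k+j),\quad U_j\oplus\eta_{k+j}\BB\subseteq\UU(k+j)\label{c:con}\\
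& \Xi_j\in\VV\quad\text{if } k+j\ge k_0\label{c:sub}\\
& U_j\text{ depends only on }\theta_0,\dots,\theta_{j-1}\quad\text{if }k+j<T_d\label{c:causal}\\
& X_N\in\ZZ_f,\label{c:term}
\end{align}
\end{subequations}
where the constraints are imposed for $j=0,\dots,N-1$ and for all $\theta$.

The essential feature is that \eqref{c:causal} is dropped from time $T_d$ on. A causal policy cannot cancel the last term $\diag(w_{N-1})\theta_{N-1}$, whereas an anticipative one can. The anticipative inputs are never applied as a feedback law. They certify that every plant in $\IS$, once it is known, has an admissible path to $\ZZ_f$.

\subsection{Probing, Recursive Feasibility and Exact Arrival}
For $k\ge k_0$, let $V_k=\spn\{\xi(k_0),\dots,\xi(k-1)\}$, with $V_{k_0}=\{0\}$.
\begin{definition}
The data are \emph{complete} at time $k$ if $k\ge k_0$ and $(x(k),u)\in V_k$ for every $u\in Hx(k)+\im D$.
\end{definition}
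The next statement adapts \cite[Theorem 1]{waarde} and \cite[Theorem 4.1]{gramlich} to the subspace $\VV$.
\begin{proposition}\label{prop:data}
Let $k\ge k_0$ and $V_k\subseteq\VV$.
\begin{enumerate}
\item[(i)] If the data are not complete and $(x(k),u)\in\VV$, then $(x(k),u+p)\in\VV\setminus V_k$ for some $p\in\{0,\eta d_1,\dots,\eta d_r\}$.
\item[(ii)] If the data are complete, then $S$ and
\begin{equation}\label{eq:model}
\tilde S=[x(k_0+1)\ \cdots\ x(k)]\,[\xi(k_0)\ \cdots\ \xi(k-1)]^\dagger
\end{equation}
have the same trajectories that start at $x(k)$ and lie in $\VV$.
\end{enumerate}
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:data}.

\begin{algorithm}[h]
\caption{Time-Optimal MPC with Exact Arrival}\label{alg:control}
\begin{algorithmic}[1]
\State \textbf{Input} $x(0)$; set $k\gets0$
\While{$x(k)\ne0$ and the data are not complete}
\State Solve $\PP_k(x(k))$ for the horizon $N_k^*$ and the first input $U_0^*$
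\State $p\gets0$
\If{$k\ge k_0$}
\State Choose $p\in\{0,\eta d_1,\dots,\eta d_r\}$ with $(x(k),U_0^*+p)\notin V_k$
\EndIf
\State Apply $u(k)=U_0^*+p$, measure $x(k+1)$, and set $k\gets k+1$
\EndWhile
\State $T_l\gets k$
\If{$x(T_l)\neq0$}
\State Find a shortest admissible trajectory in $\VV$ of the model \eqref{eq:model}, from $x(T_l)$ to $0$
\State Apply its inputs
\EndIf
\State \Return the final time $T_c$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:control}, the dimension of $V_k$ grows by one at each iteration with $k\ge k_0$, and $V_k=\VV$ implies completeness. Hence $T_l\le T_d$. In particular, $U_0^*$ is a constant vector by \eqref{c:causal}.

\begin{definition}
The set $\ZZ_f$ is \emph{$L$-recoverable} if, for all $S\in\IS$, $x\in\ZZ_f$ and $t\ge T_d$, the plant $S$ has an admissible trajectory in $\VV$ that starts from $x$ at time $t$ and reaches the origin in at most $L$ steps.
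\end{definition}
The trajectory in this definition may depend on $S$. The set $\{0\}$ is always $0$-recoverable.

\begin{theorem}\label{thm:RF}
Let $\PP_0(x(0))$ be feasible. Then, for every $S\in\IS$ and $k=1,\dots,T_l$, problem $\PP_k(x(k))$ has a feasible solution of length $N^*_{k-1}-1$. Moreover, \eqref{eq:constraint} holds for all $k<T_l$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:RF}.

\begin{theorem}\label{thm:arrival}
Let $\PP_0(x(0))$ be feasible with $\ZZ_f=\{0\}$. Then, for every $S\in\IS$, Algorithm~\ref{alg:control} produces an admissible trajectory with
$$x(T_c)=0,\qquad T_c\le N_0^*.$$
If instead $\PP_0(x(0))$ is feasible with an $L$-recoverable set $\ZZ_f$, the same holds with $T_c\le N_0^*+L$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:arrival}.

\medskip
These two theorems need neither Assumption~\ref{ass:basic} nor a gain that stabilizes all plants in $\IS$.

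\subsection{Bounds on the Arrival Time}
Two choices of $\VV$ are used when $(\Ac,\Bc)$ has index $\nu$.
\begin{itemize}
\item The \emph{full design} has $r=m$, $H=0$, $D=I$ and $s=\nu$.
\item The \emph{reduced design} takes a minimizer $s$ in \eqref{eq:tau}, $r=\lceil n/s\rceil$, and $H,D$ given by Proposition~\ref{prop:reduce} for $(\Ac,\Bc)$. Then $n+r+s=\tau(n,\nu)$.
\end{itemize}
In each case, $\gamma$ is the constant of Proposition~\ref{prop:comp} for $\Ac,\Bc,H,D,s$. It does not depend on $\Delta_S$, on $x(0)$, on the constraints or on the horizon.

The first result compares the scheme with a controller that knows the plant.

\begin{theorem}\label{thm:oracle}
Let $(\Ac,\Bc)$ have index $\nu$, and let $\XX(k)\times\UU(k)\subseteq R\BB$ for all $k$. Fix $\mu>2\gamma\varepsilon R$. Use the full design with $k_0=0$, $\ZZ_f=\{0\}$ and
\begin{equation}\label{eq:eta}
0<\eta\le\frac{\mu-2\gamma\varepsilon R}{1+\gamma\|b\|}.
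\end{equation}
\begin{enumerate}
\item[(i)] Suppose that some plant in $\IS$ has a trajectory from $x(0)$ to the origin with margin $\mu$ and length $N\ge n+m+\nu$. Then Algorithm~\ref{alg:control} steers every plant in $\IS$ admissibly to the origin with $T_c\le N$.
\item[(ii)] Suppose that Assumption~\ref{ass:basic} holds with $\mu<\rho$, and let $\lambda=(1-\mu/\rho)^{-1}$. If $T_S^*(\lambda x(0))$ is finite for the true plant $S$, then Algorithm~\ref{alg:control} reaches the origin admissibly, and
$$T_S^*(x(0))\le T_c\le\max\{T_S^*(\lambda x(0)),\ n+m+\nu\}.$$
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:oracle}.

\medskip
As $\varepsilon\to0$, one may take $\lambda=1+O(\varepsilon)$, uniformly in $x(0)$. The next result starts from the hypothesis of \cite{QGL}. Let $\kappa=\sum_{i\ge0}\|\Ac_K^i\|$.

\begin{theorem}\label{thm:compare}
Let problem \eqref{eq:old} be feasible, with optimal horizon $\bar N$.
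\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass:basic} hold. Use the reduced design, and suppose that $\gamma\kappa\varepsilon R<\rho$. Take $k_0=\bar N$, $\ZZ_f=\{0\}$ and $0<\eta\le(\rho-\gamma\kappa\varepsilon R)/(1+\gamma\|b\|)$. Then Algorithm~\ref{alg:control} steers every plant in $\IS$ admissibly to the origin with
$$T_c\le\bar N+\tau(n,\nu).$$
\item[(ii)] Suppose that \eqref{eq:old} has a solution of length $N\ge n+m$ whose inclusions hold in the interiors of $\XX(j)$ and $\UU(j)$. Take $\VV=\RR^{n+m}$ and $k_0=0$. Let $\ZZ_f$ be $L$-recoverable and contain $\ibox{\beta(N)}$ in its interior. Then, for all sufficiently small $\eta>0$, Algorithm~\ref{alg:control} steers every plant in $\IS$ admissibly to the origin with $T_c\le N+L$.
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:compare}.

\medskip
Part (i) covers every initial state accepted by \cite{QGL}, under conditions that do not involve $x(0)$ or $\bar N$. Part (ii) places no bound on $\varepsilon$. Section~\ref{sec:example} shows that feasibility of \eqref{eq:old} alone is not enough for exact arrival, whatever the controller.

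\subsection{Computational aspects}
An inequality $c+g^\top\theta\le h$ holds on the unit cube if and only if $c+\|g\|_1\le h$. Hence, for fixed $N$, problem \eqref{eq:mpc} is a linear feasibility problem of polynomial size, and no vertex of $\IS$ is enumerated. Its affine maps have $O(N^2n(n+m))$ coefficients, so it is larger than \eqref{eq:old}. It need only be solved at $k=0$: the bounds on $T_c$ remain valid if the shifted solution of Appendix~\ref{app:RF} is used at later steps. From time $T_l$ on, only a minimum-time problem without uncertainty remains.

\begin{remark}
Constant parameters and exact measurements are essential here, whereas the feasibility argument of \cite{QGL} uses only a stepwise bound on the model error. For small $\eta$, the data matrix in \eqref{eq:model} may be ill conditioned. No robustness to noise is claimed.
\end{remark}

\section{Optimality of the Time Bounds}\label{sec:limits}
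In this section, a \emph{controller} is any rule that gives $u(k)$ as a Borel function of $x(0),\dots,x(k)$ and of a random seed. It may depend on $\IS$ and on the constraints, but not on the true plant.

\begin{definition}
A plant $S^\circ=[A^\circ\ \ B^\circ]$ is \emph{matched-interior} if $S^\circ+B^\circ\Theta\in\IS$ for all sufficiently small $\Theta\in\RR^{m\times(n+m)}$.
\end{definition}
Every interior point of $\IS$ is matched-interior. The nominal plant is matched-interior if $\Delta_S$ has positive entries throughout the rows in which $\Bc$ is nonzero. The other rows, such as kinematic equations, may be known exactly.

\begin{theorem}\label{thm:lower}
Let $S^\circ$ be a matched-interior plant of index $\nu$, and let $x(0)\ne0$. For every controller and Lebesgue-almost every $\Theta$, the state of the plant $S^\circ+B^\circ\Theta$ satisfies, with probability one,
$$x(k)\ne0\qquad\text{for all }k<\tau(n,\nu).$$
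In particular, no controller guarantees arrival on $\IS$ before time $\tau(n,\nu)$, even without constraints.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:lower}.

\medskip
The \emph{minimax time} from $x(0)$ is the least $T$ for which some controller steers each plant of $\IS$ admissibly to the origin by time $T$, with probability one.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass:basic} hold, let $\Sc$ be matched-interior, and let $\gamma$ correspond to the reduced design. If $0<\gamma\|x(0)\|<(1-2\gamma\varepsilon)\rho$, the minimax time is $\tau(n,\nu)$. It is attained by Algorithm~\ref{alg:control} with the reduced design, $k_0=0$, $\ZZ_f=\{0\}$ and sufficiently small $\eta$.
\item[(ii)] Let there be no constraints. Suppose that all plants in $\IS$ have index at most $\nu$, and that some matched-interior plant has index $\nu$. Then the minimax time is $\tau(n,\nu)$ from every $x(0)\ne0$, whatever the size of $\IS$. It is attained by a randomized controller.
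\item[(iii)] Let $(\Ac,\Bc)$ have index $\nu$, let $\rank\Bc=m$, and let $N=n+m+\nu-1$. There are $x(0)$, $\mu>0$ and bounded time-varying box constraints with the following properties. The nominal plant reaches the origin in $N$ steps with margin $\mu$. Yet the minimax time exceeds $N$ for every $\Delta_S$, however small, for which $\Sc$ is matched-interior.
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:sharp}.

\begin{remark}
Part (iii) shows that the threshold $n+m+\nu$ in Theorem~\ref{thm:oracle}(i) cannot be lowered. If $\Sc$ is matched-interior, the term $\tau(n,\nu)$ in Theorem~\ref{thm:compare}(i) cannot be lowered by more than one step. Indeed, $\ker\Sc$ has dimension $m$ and $\Bc\ne0$, so $\ker\Sc$ contains a vector $(x,u)\in\rho\BB$ with $x\ne0$. For $x(0)=x$ one has $\bar N=1$, and Theorem~\ref{thm:lower} applies.
\end{remark}

\section{Example}\label{sec:example}
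The following example can be checked by hand. Let $n=m=1$, $A\in[-2,2]$, $B\in[0.5,1.5]$, $\XX=[-5,5]$, $\UU=[-18,18]$ and $x(0)=1$. No static gain stabilizes both of the plants $(A,B)=(\pm2,1)$.

Since $\Ac=0$, problem \eqref{eq:old} gives $\bar N=1$ and $v(0)=0$. The scheme of \cite{QGL} thus stops at $x(1)=A$, with $\mathcal T=[-2,2]$. Its final error can be twice the initial one.

Now take $\VV=\RR^2$, $k_0=0$, $\ZZ_f=\{0\}$ and $\eta=0.1$, so that $T_d=2$ and $\eta b=0.15$. A feasible solution of \eqref{eq:mpc} with $N=3$ is
$$
(w_0,w_1,w_2)=(2.15,\ 4.45,\ 17.8),\qquad U_0=U_1=0,\quad U_2=-17.8\,\theta_2,
$$
for which $X_1=2.15\,\theta_0$, $X_2=4.45\,\theta_1$ and $X_3=0$. By Theorem~\ref{thm:arrival}, every plant reaches the origin admissibly within three steps. By Theorem~\ref{thm:lower}, this is optimal, since $\tau(1,1)=3$.

If $\XX$ is reduced to $[-1.5,1.5]$, problem \eqref{eq:old} remains feasible. However, for any $u(0)$, one of the plants $(\pm2,1)$ gives $|x(1)|\ge2$. No controller then steers all plants admissibly to the origin.

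The benefit of the reduced design appears with many inputs. For $n=m=100$ and $\nu=1$, full identification followed by deadbeat control takes $201$ steps. Under the hypotheses of Theorem~\ref{thm:sharp}(i) or (ii), the minimax time is $120$, and it is attained with ten input directions.

\section{Conclusions}\label{sec:conclusions}
For constant interval uncertainty and exact data, time-optimal MPC can certify exact arrival at the origin by linear programming. For small uncertainty, the delay with respect to \cite{QGL} is bounded by $\tau(n,\nu)$, and maneuvers of at least $n+m+\nu$ steps with sufficient margin suffer no delay with respect to a known plant. Under matched uncertainty, $\tau(n,\nu)$ is also a lower bound for every controller. The lower bounds do not cover sparser uncertainty patterns, such as that of the rendezvous example in \cite{QGL}. Other open points are whether randomization is needed in Theorem~\ref{thm:sharp}(ii), and the effect of measurement noise.

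\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
After redundant columns are dropped, $B$ has $p$ independent columns. Since $ps\ge n$, one has $p\ge r$. Substitutions of the form $u=Hx+Dy$ can be composed. It therefore suffices to show that, if $p>r$, one can pass to $p-1$ independent inputs while keeping the index at most $s$.

By the Brunovsk\'y normal form \cite{brunovsky}, after a state feedback and a change of input coordinates there is a basis $e_{l,i}$ of $\RR^n$, with $0\le l<p$ and $1\le i\le n_l\le s$, such that the columns of $B$ are the $e_{l,1}$ and $Ae_{l,i}=e_{l,i+1}$ for $1\le i\le n_l$. Here $e_{l,i}=0$ if $i\notin\{1,\dots,n_l\}$. Let $n_0$ be the smallest of the $n_l$.

Since $(p-1)s\ge n$, there are integers $0\le h_l\le s-n_l$, for $l\ge1$, with sum $n_0$. Let $a_l=h_1+\dots+h_{l-1}$, and define
$$y_{l,i}=e_{l,i}+e_{0,\,i-n_l+a_l},\qquad 1\le l<p,\quad 1\le i\le n_l+h_l .$$
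The vectors with $i>n_l$ are exactly $e_{0,1},\dots,e_{0,n_0}$. Modulo these, the remaining ones equal $e_{l,i}$. Hence the $y_{l,i}$ form a basis.

Since $a_l\le n_0\le n_l$, one has $y_{l,1}\in\im B$. Also, $y_{l,i+1}-Ay_{l,i}\in\{0,e_{0,1}\}\subseteq\im B$. Thus $H$ can be defined on this basis so that $(A+BH)y_{l,i}=y_{l,i+1}$ for $i<n_l+h_l$, and $D$ can be chosen so that the columns of $BD$ are the $y_{l,1}$. The new pair has index at most $\max_l(n_l+h_l)\le s$.\qed

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}
Let $F=A+BH$ and $C=[F^{s-1}BD\ \cdots\ FBD\ \ BD]$, so that $CC^\dagger=I$. With $c_j=He_j+Dy_j$, the dynamics becomes $e_{j+1}=Fe_j+BDy_j+\delta_j$. Write $\delta_{-1}=e_0$.

For $i=-1,\dots,N-1$, let $t_i=\min\{i+1,N-s\}$. In response to $\delta_i$ alone, apply
$$(y_{t_i},\dots,y_{t_i+s-1})=-C^\dagger F^{\,t_i+s-1-i}\delta_i,$$
and $y_j=0$ at all other times. The resulting pair $(e_j,c_j)$ vanishes for $j<t_i$ and for $j\ge t_i+s$, and $t_i+s\le N$.

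Up to a time shift, this response depends only on $\delta_i$ and on $i+1-t_i\in\{0,\dots,s\}$. So only finitely many matrices map $\delta_i$ to $(e_j,c_j)$, whatever $N$ is. Let $\gamma_0$ be the largest of their norms.

Now add the responses. At any time, at most $s$ responses with $i<N-s$ are nonzero, and there are only $s$ indices $i\ge N-s$. The bound therefore holds with $\gamma=2s\gamma_0$. Finally, if $j<N-s$ and $i\ge j$, then $t_i>j$, so $c_j$ does not depend on $\delta_i$.\qed

\subsection{Proof of Proposition~\ref{prop:data}}\label{app:data}
(i) The $r+1$ candidates lie in $\VV$, and their affine hull is $\{x(k)\}\times(Hx(k)+\im D)$. If they all belonged to $V_k$, the data would be complete.

(ii) Let $W=\spn\{x(k_0),\dots,x(k-1)\}$, which is the projection of $V_k$ on the state space. Completeness gives $x(k)\in W$ and $\{0\}\times\im D\subseteq V_k$. Hence $V_k=\{(x,u)\in\VV:x\in W\}$. Moreover,
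$$SV_k=\spn\{x(k_0+1),\dots,x(k)\}\subseteq W,$$
and $\tilde S=S$ on $V_k$. By induction, a trajectory of either matrix that starts at $x(k)$ and lies in $\VV$ stays in $V_k$, where the two matrices agree.\qed

\subsection{Proof of Theorem~\ref{thm:RF}}\label{app:RF}
Let $k<T_l$, and take an optimal solution of $\PP_k(x(k))$. Since $k<T_d$, one has $N_k^*\ge1$, and $\Xi_0=(x(k),U_0)$ is constant. If $k\ge k_0$, the probe $p$ exists by \eqref{c:sub} and Proposition~\ref{prop:data}(i). In all cases $\|p\|\le\eta_k$, so \eqref{c:con} gives \eqref{eq:constraint} at time $k$.

The next state is $x(k+1)=\Sc\Xi_0+\delta$, where $\delta=S_\Delta\Xi_0+Bp$. By \eqref{c:w},
$$|\delta|\le\Delta_S|\Xi_0|+\eta_kb\le w_0 .$$
Hence $\delta=\diag(w_0)\theta_0^*$ for some $\theta_0^*\in\BB$. Consider the candidate of length $N_k^*-1\ge T_d-(k+1)$ given by
$$
w_j'=w_{j+1},\qquad X_j'(\theta')=X_{j+1}(\theta_0^*,\theta'),\qquad U_j'(\theta')=U_{j+1}(\theta_0^*,\theta').
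$$

\emph{Initial constraint.} By \eqref{c:dyn}, $X_0'=\Sc\Xi_0+\diag(w_0)\theta_0^*=x(k+1)$.

\emph{Error bound.} Fixing $\theta_0$ gives $\magn(\Xi_j')\le\magn(\Xi_{j+1})$, so \eqref{c:w} is preserved.

\emph{Causality.} If $k+1+j<T_d$, then $U_{j+1}$ depends only on $\theta_0,\dots,\theta_j$. So $U_j'$ depends only on $\theta_0',\dots,\theta_{j-1}'$.

\emph{Remaining constraints.} Constraints \eqref{c:dyn}, \eqref{c:con}, \eqref{c:sub} and \eqref{c:term} hold for all $\theta$ and involve only the absolute time $k+j$. They are inherited by the candidate.

The result follows by induction on $k$.\qed

\subsection{Proof of Theorem~\ref{thm:arrival}}\label{app:arrival}
It suffices to treat an $L$-recoverable set $\ZZ_f$. If $x(T_l)=0$, then $T_c=T_l\le T_d\le N_0^*$, and Theorem~\ref{thm:RF} gives admissibility.

Otherwise, the data are complete at $T_l$, and so $T_l\ge k_0$. By Theorem~\ref{thm:RF}, problem $\PP_{T_l}(x(T_l))$ has a feasible solution whose length $N$ satisfies $T_d\le T_l+N\le N_0^*$. By \eqref{c:w}, $|S_\Delta\Xi_j(\theta)|\le w_j$ for all $\theta$. Define $\Phi(\theta)=(\Phi_0(\theta),\dots,\Phi_{N-1}(\theta))$ by
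$$\diag(w_j)\Phi_j(\theta)=S_\Delta\Xi_j(\theta),$$
with entries of $\Phi_j$ set to zero where $w_j$ vanishes. This is an affine map of the cube into itself. By Brouwer's theorem it has a fixed point $\theta^*$. At this point, \eqref{c:dyn} reads
$$X_{j+1}(\theta^*)=\Sc\,\Xi_j(\theta^*)+S_\Delta\Xi_j(\theta^*)=S\,\Xi_j(\theta^*).$$
Thus $\Xi_j(\theta^*)$ is an admissible trajectory of the true plant, lying in $\VV$, from $x(T_l)$ to $\ZZ_f$. (If $N=0$, then $x(T_l)\in\ZZ_f$ already.) By recoverability, it extends to the origin in at most $L$ further steps.

By Proposition~\ref{prop:data}(ii), the final problem in Algorithm~\ref{alg:control} has a solution of length at most $N+L$, and the true plant follows that solution exactly. Hence $x(T_c)=0$ and $T_c\le T_l+N+L\le N_0^*+L$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
The following lemma covers both designs.
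\begin{lemma}\label{lem:margin}
Let $(\Ac+\Bc H,\Bc D)$ have index at most $s$, let $\XX(k)\times\UU(k)\subseteq R\BB$ for all $k$, and take $k_0=0$ and $\ZZ_f=\{0\}$. Suppose that some $S'\in\IS$ has a trajectory $\zeta(j)=(z(j),v(j))$ in $\VV$, from $x(0)$ to the origin, with length $N\ge n+r+s$ and margin $\mu$. If \eqref{eq:eta} holds, then $\PP_0(x(0))$ has a feasible solution of length $N$.
\end{lemma}
\emph{Proof.} Let $\omega=\varepsilon R+\eta\|b\|$ and $w_j=\omega\one$. Apply Proposition~\ref{prop:comp} to the nominal pair, with
$$e_0=0,\qquad \delta_j=\omega\theta_j-(S'-\Sc)\zeta(j).$$
Set $X_j=z(j)+e_j$ and $U_j=v(j)+c_j$. Then $X_0=x(0)$, $X_N=0$, $\Xi_j\in\VV$, and
$$X_{j+1}=S'\zeta(j)+\Ac e_j+\Bc c_j+\delta_j=\Sc\,\Xi_j+\omega\theta_j .$$
Constraint \eqref{c:causal} holds because $T_d=n+r\le N-s$. By \eqref{eq:eta},
$$\|\Xi_j-\zeta(j)\|\le\gamma(\omega+\varepsilon R)=2\gamma\varepsilon R+\gamma\eta\|b\|\le\mu-\eta,$$
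which gives \eqref{c:con}. In turn, \eqref{c:con} implies $\magn(\Xi_j)\le R\one$, and \eqref{c:w} follows.\qed

\medskip
Part (i) follows from Lemma~\ref{lem:margin} and Theorem~\ref{thm:arrival}.

For part (ii), take a minimum-time trajectory of $S$ from $\lambda x(0)$. If necessary, extend it by zeros to length $n+m+\nu$. Then divide it by $\lambda$. The sets $\XX(k)\times\UU(k)$ are convex and contain $\rho\BB$, so the scaled trajectory has margin $(1-1/\lambda)\rho=\mu$. Part (i) gives the upper bound. The lower bound holds by the definition of $T_S^*$.\qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
Take a solution $\zeta$ of \eqref{eq:old} of length $N$, and put $w_j=\sum_{i=0}^{j}F_{j-i}|\zeta(i)|$. The definitions of $F_h$ and $\Delta_I$, together with an exchange of the order of summation, give
\begin{equation}\label{eq:rec}
w_j=\Delta_S\big(|\zeta(j)|+|M_K|\beta(j)\big),\qquad \beta(j)=\sum_{i=0}^{j-1}|\Ac_K^{j-1-i}|\,w_i .
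\end{equation}
Define
\begin{equation}\label{eq:embed}
E_j=\sum_{i=0}^{j-1}\Ac_K^{j-1-i}\diag(w_i)\theta_i,\qquad X_j=z(j)+E_j,\qquad U_j=v(j)+KE_j .
\end{equation}
These maps are causal and satisfy \eqref{c:init} and \eqref{c:dyn}. Moreover, $|E_j|\le\beta(j)$ and $\magn(\Xi_j)\le|\zeta(j)|+|M_K|\beta(j)$. So they satisfy \eqref{c:w} and \eqref{c:con} for $j<N$ when the probing terms are absent, and $X_N\in\ibox{\beta(N)}$.

(i) Let $N=\bar N=k_0$, and use \eqref{eq:embed} for $j<\bar N$. At these steps $\eta_j=0$ and \eqref{c:sub} is not imposed. The inclusions in \eqref{eq:old} imply $|\zeta(j)|+|M_K|\beta(j)\le R\one$. Hence \eqref{eq:rec} gives $\|w_j\|\le\varepsilon R$ for $j<\bar N$, and $\|X_{\bar N}\|\le\kappa\varepsilon R$.

Let $\omega=\varepsilon R+\eta\|b\|$. Apply Proposition~\ref{prop:comp} to the nominal pair on a horizon of $\tau=n+r+s$ steps, with $e_0=X_{\bar N}$ and $\delta_j=\omega\theta_{\bar N+j}$. Set $\Xi_{\bar N+j}=(e_j,c_j)$ and $w_{\bar N+j}=\omega\one$. This continuation lies in $\VV$, ends at zero, and is causal for $j<n+r$. Since $\kappa\ge1$,
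$$\|\Xi_{\bar N+j}\|\le\gamma(\kappa\varepsilon R+\eta\|b\|)\le\rho-\eta .$$
This gives \eqref{c:con}, and also \eqref{c:w} because $\rho\le R$. Thus $N_0^*\le\bar N+\tau$, and Theorem~\ref{thm:arrival} applies.

(ii) Add $\eta_jb$ to the right-hand side of the first equation in \eqref{eq:rec}. The resulting recursion determines vectors $w_j^\eta$ and $\beta^\eta(j)$. They depend continuously on $\eta$ and equal $w_j$ and $\beta(j)$ at $\eta=0$.

Use \eqref{eq:embed} with $w^\eta$ in place of $w$. Then \eqref{c:init}--\eqref{c:w}, \eqref{c:sub} and \eqref{c:causal} hold, and $N\ge T_d=n+m$. By the interior assumptions, \eqref{c:con} and \eqref{c:term} hold for small $\eta$. Thus $N_0^*\le N$, and Theorem~\ref{thm:arrival} applies.\qed

\subsection{Auxiliary lemmas for the lower bounds}
\begin{lemma}\label{lem:generic}
Let $F\in\RR^{n\times n}$ have a cyclic vector, let $(F,B^\circ)$ have index $\nu$, and let $\EE=\im B^\circ$. Fix integers $q\ge1$ and $s\ge0$ such that $s<\nu$ or $qs<n$. For $g=(g_1,\dots,g_q)\in\EE^q$, let $C(g)$ be the matrix with columns $F^ig_j$, for $0\le i<s$ and $1\le j\le q$. Then almost every $(g_1,\dots,g_{q-1})\in\EE^{q-1}$ has the following property: for \emph{every} $y\in\RR^n$,
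$$y+F^sg_q\notin\im C(g)\qquad\text{for almost every }g_q\in\EE .$$
\end{lemma}
\emph{Proof.} Let $\ell$ be the maximum rank of $C(g)$ over $\EE^q$. The assumption on $(q,s)$ gives $\ell<n$. The rank equals $\ell$ for almost every $g$.

Since $F$ has a cyclic vector, each of its complex left eigenspaces is one-dimensional. By controllability, none of them annihilates $\EE$. The eigenvector test for controllability then shows that almost every $g_1\in\EE$ is cyclic for $F$.

We claim that $[C(g)\ \ F^sg_q]$ has rank $\ell+1$ for some $g$. Suppose not. Permuting the $g_j$ shows that $\rank[C(g)\ \ F^sg_j]\le\ell$ for all $g$ and $j$. Choose $g$ with $\rank C(g)=\ell$ and $g_1$ cyclic. Then $\im C(g)$ contains every $F^sg_j$. It is therefore $F$-invariant and contains $g_1$, so it equals $\RR^n$. This contradicts $\ell<n$.

Hence some minor $P(g)$ of order $\ell+1$ of $[C(g)\ \ F^sg_q]$ is a nonzero polynomial on $\EE^q$. It must involve the last column. Let $h$ be the number of its other columns that have the form $F^ig_q$. Then $P$ is homogeneous of degree $h+1$ in $g_q$. For almost every $(g_1,\dots,g_{q-1})$, it is a nonzero polynomial in $g_q$. Fix such a tuple.

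The same minor of $[C(g)\ \ y+F^sg_q]$ equals $P+P_y$, where $P_y$ is homogeneous of degree $h$ in $g_q$, or is zero. The two terms cannot cancel, so $P+P_y\ne0$ for almost every $g_q$. At these points, the augmented matrix has rank $\ell+1>\rank C(g)$.\qed

\medskip
In the next lemma, the controller is extended by $u=0$ to any history on which it is not defined.

\begin{lemma}\label{lem:key}
Let $(A^\circ,B^\circ)$ have index $\nu$, let $x(0)\ne0$, and fix a controller. For almost every $\Theta$, the following holds with probability one for the plant $S=S^\circ+B^\circ\Theta$. Whenever $x(T)=0$, the integer $q=\rank[\xi(0)\ \cdots\ \xi(T-1)]-n$ satisfies
$$q\ge1,\qquad T\ge n+q+\max\{\nu,\lceil n/q\rceil\}.$$
\end{lemma}
\emph{Proof.} Draw $\Theta$ with independent standard Gaussian entries, independently of the seed. By Fubini's theorem, it suffices to prove that the conclusion holds almost surely (a.s.). Let $\EE=\im B^\circ$.

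\emph{Informative times.} Let $\FF_k$ be generated by the seed and by $\Theta\xi(0),\dots,\Theta\xi(k-1)$. Then $\xi(0),\dots,\xi(k)$ are $\FF_k$-measurable. Call $k$ \emph{informative} if $\xi(k)\notin\spn\{\xi(0),\dots,\xi(k-1)\}$.

Given $\FF_k$, the restriction of $\Theta$ to the orthogonal complement of this span is still standard Gaussian. This follows by induction on $k$, because each $\xi(k)$ is determined before $\Theta\xi(k)$ is revealed, and restrictions of a standard Gaussian matrix to orthogonal subspaces are independent. At an informative time, therefore,
$$x(k+1)=A^\circ x(k)+B^\circ\big(u(k)+\Theta\xi(k)\big)$$
has, given $\FF_k$, a density on the affine space $A^\circ x(k)+\EE$.

\emph{The first $n$ steps.} Suppose that $k\le n-1$ and that $x(0),\dots,x(k)$ are independent, so that $k$ is informative. Let $i\in\{0,1\}$, and suppose that $W=\spn\{x(i),\dots,x(k)\}\ne\RR^n$.

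Then $A^\circ x(k)+\EE\not\subseteq W$. Otherwise $\EE\subseteq W$ and $A^\circ x(k)\in W$, and also $A^\circ x(l)\in x(l+1)+\EE\subseteq W$ for $i\le l<k$. So $W$ would be a proper $A^\circ$-invariant subspace containing $\EE$, which contradicts controllability. (This argument is due to Hautus \cite{hautus}.) Hence $x(k+1)\notin W$ a.s.

By induction, both $x(0),\dots,x(n-1)$ and $x(1),\dots,x(n)$ are a.s.\ bases. Define $F$ by $Fx(k)=x(k+1)$ for $k<n$. This matrix is $\FF_n$-measurable and invertible, and $x(0)$ is cyclic for it. Moreover, $\im(F-A^\circ)\subseteq\EE$. So $F$ is obtained from $A^\circ$ by state feedback, and $(F,B^\circ)$ has index $\nu$.

\emph{Later steps.} The residual
$$c(k)=x(k+1)-Fx(k)=\big(S-[F\ \ 0]\big)\xi(k)$$
is linear in $\xi(k)$ and vanishes for $k<n$. Let $t_1<t_2<\cdots$ be the informative times from $n$ on, and set $g_j=c(t_j)$. By linearity, $c(k)\in\spn\{g_j:t_j\le k\}$.

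Each $t_j$ is a stopping time. On $\{t_j<\infty\}$, the vector $g_j$ has a density on $\EE$ given $\FF_{t_j}$, while $F$, $g_1,\dots,g_{j-1}$ and $x(t_j)$ are $\FF_{t_j}$-measurable.

Fix $(q,s)$ as in Lemma~\ref{lem:generic}. The exceptional sets in its proof are described by polynomial conditions, so they are jointly measurable. By successive conditioning, $(g_1,\dots,g_{q-1})$ a.s.\ avoids the exceptional null set determined by $F$. Conditioning on $\FF_{t_q}$ and taking $y=F^{s+1}x(t_q)$ then gives, a.s.\ on $\{t_q<\infty\}$,
\begin{equation}\label{eq:avoid}
F^{s+1}x(t_q)+F^sg_q\notin\spn\{F^ig_j:\ 0\le i<s,\ 1\le j\le q\}.
\end{equation}
There are countably many pairs $(q,s)$. So a.s.\ \eqref{eq:avoid} holds simultaneously for all pairs with $t_q<\infty$ and with $s<\nu$ or $qs<n$.

\emph{Conclusion.} Let $x(T)=0$. Then $T>n$, and the integer $q$ in the statement is the number of times $t_j<T$. If $q=0$, then $x(T)=F^Tx(0)\ne0$, because $F$ is invertible. So $q\ge1$. With $s=T-1-t_q\ge0$,
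$$0=x(T)=F^{s+1}x(t_q)+F^sg_q+\sum_{i=0}^{s-1}F^ic(T-1-i).$$
Every residual in the sum belongs to $\spn\{g_1,\dots,g_q\}$, so \eqref{eq:avoid} fails for this pair $(q,s)$. Hence $s\ge\nu$ and $qs\ge n$. Since $t_q\ge n+q-1$, one gets $T=t_q+1+s\ge n+q+\max\{\nu,\lceil n/q\rceil\}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $x(T)=0$, take $q$ as in Lemma~\ref{lem:key}, and set $s=\max\{\nu,\lceil n/q\rceil\}$. Then $s\ge\nu$ and $q\ge\lceil n/s\rceil$, so
$$T\ge n+s+\lceil n/s\rceil\ge\tau(n,\nu).$$
Since $S^\circ$ is matched-interior, the set of $\Theta$ with $S^\circ+B^\circ\Theta\in\IS$ has positive measure. This gives the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
In (i) and (ii), the lower bound is Theorem~\ref{thm:lower}.

(i) Apply Proposition~\ref{prop:comp} to the nominal pair, with $N=\tau$, $e_0=x(0)$ and all $\delta_j=0$. This gives a trajectory in $\VV$ that ends at the origin. For the constraint set $\rho\BB$, it has margin $\mu=\rho-\gamma\|x(0)\|>2\gamma\varepsilon\rho$. By Lemma~\ref{lem:margin} with $R=\rho$, for small $\eta$ problem $\PP_0(x(0))$ has a solution of length $\tau$ under these constraints. That solution remains feasible for the larger sets $\XX(k)$ and $\UU(k)$. Theorem~\ref{thm:arrival} gives $T_c\le\tau$.

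(ii) Let $s$ be a minimizer in \eqref{eq:tau}, and let $r=\lceil n/s\rceil$. Then $r\le m$, because $m\nu\ge n$. Draw $H$ and $D$ with independent standard Gaussian entries, and fix $S\in\IS$.

By Proposition~\ref{prop:reduce}, some minor of order $n$ of $[BD\ \cdots\ (A+BH)^{s-1}BD]$ is a nonzero polynomial in $(H,D)$. So a.s.\ $D$ has rank $r$ and $(A+BH,BD)$ has index at most $s$. From time $0$, apply $u(k)=Hx(k)+p$, with $p$ chosen as in Proposition~\ref{prop:data}(i). The data are complete by time $n+r$. The true plant then has a trajectory in $\VV$ that reaches the origin in $s$ steps. By Proposition~\ref{prop:data}(ii), such a trajectory can be computed from $\tilde S$. Arrival occurs by time $n+r+s=\tau$.

(iii) Nominal trajectories $\zeta(j)=(z(j),v(j))$, $0\le j<N$, with $z(N)=0$ form a vector space $\mathcal W$. By controllability, $\Sc$ is surjective, so every trajectory can be extended backward in time.

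We first construct, backward in time, an element of $\mathcal W$ whose vectors $\zeta(j)$ span $\RR^{n+m}$. Suppose that $\zeta(k+1),\dots,\zeta(N-1)$ have been chosen and that their span $V$ is not $\RR^{n+m}$. Let $W$ be the span of their state components. Assume that all solutions of $\Sc\zeta=z(k+1)$ lie in $V$. Then $\ker\Sc\subseteq V$, and each of $z(k+1),\dots,z(N-1)$ has a preimage in $V$. Hence
$$\{\zeta:\Sc\zeta\in W\}\subseteq V\subseteq W\times\RR^m .$$
The two outer spaces both have dimension $\dim W+m$, so all three coincide. Then $\Ac W+\im\Bc\subseteq W$. By controllability $W=\RR^n$, and so $V=\RR^{n+m}$, a contradiction. Thus $\zeta(k)$ can be chosen outside $V$. Since $N\ge n+m$, full rank is reached.

Next, for each $j<N$, some element of $\mathcal W$ has $z(j)\ne0$. To see this, take $\zeta(j)\in\ker\Sc\setminus\{0\}$, continue by zeros, and extend backward. Here $z(j)\ne0$ because $\Bc$ is injective.

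Each of these finitely many properties fails only on a proper algebraic subset of $\mathcal W$. So some $\zeta\in\mathcal W$ has rank $n+m$ and satisfies $z(j)\ne0$ for all $j<N$. Choose $\mu>0$ so small that $\|\Sc\|\mu<\min_{j<N}\|z(j)\|$, and that every sequence within distance $\mu$ of $\zeta$ has rank $n+m$. Set $x(0)=z(0)$ and $\XX(j)\times\UU(j)=\zeta(j)\oplus\mu\BB$, with $\zeta(j)=0$ for $j\ge N$. The nominal trajectory then has margin $\mu$.

Let $\Sc$ be matched-interior, and suppose that some controller steers each plant of $\IS$ admissibly to the origin by time $N$. Consider the plants $S=\Sc+\Bc\Theta\in\IS$ with $\Theta$ small. For $1\le j<N$, if $\xi(j-1)$ satisfies the constraints, then
$$\|x(j)-z(j)\|\le\|\Sc\|\mu+\|\Bc\Theta\|\big(\|\zeta(j-1)\|+\mu\big)<\|z(j)\|,$$
so $x(j)\ne0$. Arrival must therefore occur at time $N$ exactly. By admissibility, $\xi(0),\dots,\xi(N-1)$ then have rank $n+m$. For almost every such $\Theta$, Lemma~\ref{lem:key} with $q=m$ gives $N\ge n+m+\nu$, a contradiction.\qed

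\end{document}
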